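# TRACE: Fault Search Determines the Price of Verification in LLM Task Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that assigns LLMs to the nodes of a task graph can learn their quality by paying a verifier. JOVE (Zhang et al., 2026) fixes the nodes to verify before execution. Yet its verification is asynchronous, so one verdict could guide the next at no cost in response latency. We determine what this freedom is worth when errors propagate along edges and the objective is final-answer accuracy. For every task graph with $n$ nodes, $K$ executors per node and label price $c$, the minimax regret is $\widetilde\Theta((cKW)^{1/3}T^{2/3})$ once $T$ exceeds a polynomial threshold. Here $W/n$ is the least average number of verdicts needed to locate one uniformly random fault. Our policy, TRACE, attains this rate under changing deadline constraints and with any number of simultaneous faults. Bounded fan-in gives $W=\Theta(n\log n)$. On every series-parallel graph, committing in advance replaces $W$ by $n^2$, so no such rule beats verifying every node of randomly chosen queries by more than a logarithmic factor. On a chain, $r$ batches of verdicts give $n^{1+1/r}$.

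## 1 Introduction

A complex query can be split into a directed acyclic graph (DAG) of subtasks, each handled by a different LLM. Running a subtask does not show whether it was solved, so learning the assignment requires paid labels. JOVE (Zhang et al., 2026) chooses executors and labels together in one program per query. It achieves $\widetilde O(T^{2/3})$ regret for the average correctness of the nodes.

In that analysis, the edges matter only for latency. But edges also carry errors. If a wrong input spoils an output, a correct output clears all of its ancestors, and an incorrect one tells the verifier where to look next.

Three lines of work bear on this observation. (1) Bandits with costly observations put a price on feedback. (2) Cascading bandits maximize a product of success probabilities, but are told the first failure for free. (3) Fault search locates an error in one execution, but does not learn across executions. **Our question joins them:** how does the shape of a task graph determine the price of learning to execute it, and how much is lost by choosing the verified nodes in advance?

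**Difficulties and approach.** (1) Estimating failure rates could be much cheaper than locating faults, because a learner can pool inconclusive verdicts from many queries. We rule this out by extracting disjoint sets of nodes that every verdict splits unevenly. (2) A search designed for one fault may find nothing when there are several. Its success probability then depends on the other executors, which change between queries. We cancel this unknown probability by comparing successful searches with separate probes that carry the same factor.

The resulting policy is **TRACE**, for **T**runcated search with **RACE**s. Our contributions are:

- **A characterization for every graph.** Up to logarithms, the minimax regret depends on the graph only through its average-case search cost (Theorem 3.2). A greedy search tree suffices.
- **The cost of commitment.** On series-parallel graphs of bounded fan-in, fixing the labels in advance multiplies regret by $\widetilde\Theta(n^{1/3})$. On chains we find the rate for every number of batches (Theorem 3.3).
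- **The value of error propagation.** Labels that judge a step in isolation give the $n^2$ rate on every graph. The saving requires labels that are also affected by upstream errors.

## 2 Related Work

**Paid feedback and cascading bandits.** Random label acquisition and the $T^{2/3}$ rate are familiar from label-efficient and costly-observation learning (Cesa-Bianchi et al., 2005; Seldin et al., 2014; Tucker et al., 2023). Our objective is that of conjunctive cascading bandits (Kveton et al., 2015). Variance-aware analyses remove polynomial dependence on the cascade length (Vial et al., 2022; Liu et al., 2022). Combining these ideas gives our rate with $nB$ in place of $W$, where $B$ is the worst-case cost of finding the first of arbitrarily many faults. We use this combination as an ingredient. It is not optimal: Section 4 gives graphs with $nB=\Omega(n^2)$ and $W=O(n\log n)$.

**Fault search and process supervision.** Carmo et al. (2004) study search in partial orders, and Courtiel et al. (2023) analyze `git bisect`, including its logarithmic cost under bounded fan-in. Luo et al. (2024) bisect reasoning chains to label their first errors. Jia et al. (2025) compare process and outcome supervision statistically. Emadi (2026) optimizes fixed checkpoints on a chain with decaying signal, and notes the mismatch between additive and multiplicative objectives. To our knowledge, no earlier work characterizes the regret of paid verification by the graph.

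**Techniques.** Our lower bound combines the bandit argument of Auer et al. (2002) with a per-sample information bound, in the spirit of Barnes et al. (2020). Lemma A.4 is in the style of standard analyses of greedy decision trees (Kosaraju et al., 1999; Dasgupta, 2004). Random truncation is a known debiasing device (Rhee and Glynn, 2015), and our estimator is related to Bernoulli races (Dughmi et al., 2017).

## 3 Method

Section 3.1 gives the model, Section 3.2 the graph parameter, Section 3.3 the policy, and Section 3.4 the guarantees.

### 3.1 Problem formulation

Fix a DAG $\mathcal G$ on the nodes $[n]$, where $n\ge2$. Let $A_v$ be the set of ancestors of $v$, including $v$. Every node is an ancestor of the output node $o$. Each node has $K\ge2$ executors, and executor $a$ at node $i$ has unknown quality $y_i(a)\in[0,1]$.

**Execution.** Query $t$ arrives with a nonempty feasible set $\mathcal F_t\subseteq[K]^n$ and a priced execution cost $g_t:\mathcal F_t\to\mathbb R$. Both may depend on the past. They can be, for example, JOVE's deadline-feasible set and shadow-priced API cost. The policy chooses $\mathbf a_t\in\mathcal F_t$.

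**Assumption 3.1 (Independent faults that propagate).** Given the past and the policy's choices, the indicators $Y_i\sim\mathrm{Bernoulli}(y_i(a_t^i))$ of query $t$ are independent. Node $i$ is a *fault* if $Y_i=0$. The correctness of the output of $v$ is $Z_v=\prod_{i\in A_v}Y_i$.

**Verification.** For a price $c>0$, the policy may buy a *local* label $Y_v$ or a *cumulative* label $Z_v$ of the current query. It receives no other quality feedback. In general, each purchase may depend on the earlier labels of the same query. An *$r$-batch* policy buys a query's labels in at most $r$ groups, each chosen after seeing the previous ones. A one-batch policy is called *committed*. JOVE is committed, whichever type of label its verifier returns.

**Objective.** Final-answer accuracy is $Q(\mathbf a)=\prod_i y_i(a^i)$. Let $J_t=Q-g_t$, and let $m_t$ count the labels bought for query $t$. The regret is

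$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_{\mathbf a\in\mathcal F_t}J_t(\mathbf a)-J_t(\mathbf a_t)+c\,m_t\Big].
$$

The minimax regret $\mathcal R_T^\star(\mathcal G)$ is the infimum over policies of the supremum over qualities, feasible sets and execution costs.

**Interpretation.** As in JOVE, the comparator knows the qualities and faces the same constraints and prices. We score the final answer because the node average can rank allocations wrongly. It prefers qualities $(1,0.1)$ to $(0.5,0.5)$, although their accuracies are $0.1$ and $0.25$.

### 3.2 The search cost of a task graph

**Search trees.** A search tree $\tau$ locates a single fault using cumulative labels. Each vertex carries a candidate set $S$, and the root carries $[n]$. An internal vertex queries a node $v$ that splits $S$ into nonempty children $S\cap A_v$ (answer $0$) and $S\setminus A_v$ (answer $1$). The leaves are singletons. Such trees exist, since $A_i$ or $A_j$ separates any two nodes $i\ne j$.

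Let $D_i\le n$ be one plus the depth of leaf $i$. Define

$$
W_\tau=\sum_{i=1}^n D_i,\qquad W(\mathcal G)=\min_\tau W_\tau .
$$

Then $n\log_2n\le W(\mathcal G)\le n^2$, where the first inequality follows from Kraft's inequality. The *greedy tree* always takes the most even split and can be built in polynomial time.

Let $\mathcal C_i$ be the set of nodes that are queried, and answered $1$, on the path to leaf $i$.

**Audits.** A *$B$-audit* is a procedure with a fixed ordering of the nodes. For every set of faults, it buys at most $B$ labels and returns the first fault in that ordering, or reports that there is none. Buying all $n$ labels of either type is a committed $n$-audit for a topological ordering.

### 3.3 Online estimation and verification

TRACE takes a search tree $\tau$, a $B$-audit and a rate $0<\rho\le1/(8L)$, where $L=\lceil\ln(4nKT^2)\rceil\ge3$. It keeps two estimates for each node–executor pair.

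**Coarse estimate.** An audit reveals $Y_i$ for every node up to and including the first fault, and for all nodes if there is no fault. Suppose a pair has $N$ such *direct samples*, with mean $\cos^2\hat\theta$ for $\hat\theta\in[0,\pi/2]$. Set

$$
y^{\mathrm c}=\cos^2\big([\hat\theta-\sqrt{L/N}]_+\big).
$$

The pair becomes *calibrated* when $N$ reaches $nL$. At that moment we permanently fix $q=2\sin^2\hat\theta+2/n$.

**Fine estimate.** A calibrated pair also collects *race outcomes*, each of which is a *hit* or a *pass* as defined below. If it has $M$ outcomes and a fraction $\hat\xi$ are hits, set

$$
\underline\xi=\big[\hat\xi-\sqrt{L/(2M)}\big]_+,\qquad y^{\mathrm f}=1-\frac{q\,\underline\xi}{1-\underline\xi}.
$$

An estimate without data equals $1$. The pair's index $\bar y$ is $\min\{y^{\mathrm c},y^{\mathrm f}\}$, clipped to $[0,1]$.

**Allocation.** TRACE maximizes $\prod_i\bar y_i(a^i)-g_t(\mathbf a)$ over $\mathcal F_t$. As in JOVE's analysis, the maximization is assumed exact. Write $q_i$ for the value $q$ of the pair selected at node $i$. The query is *ready* if all selected pairs are calibrated and $\sum_iq_i\le6L$.

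**Verification.** TRACE performs at most one of the following mutually exclusive actions.

1. **Audit**, with probability $\rho/B$.
2. **Search**, with probability $\rho$ if the query is ready. Draw a cap $\Lambda\in[n]$ with $\Pr(\Lambda\ge s)=1/s$. Follow $\tau$ to a leaf $i$ and then buy $Z_i$, stopping early if this would take more than $\Lambda$ labels. If the search completes and $Z_i=0$, record a hit for the pair at $i$.
3. **Probe node $i$**, with probability $\rho q_i/D_i$ for each $i$ if the query is ready. Buy $Z_v$ for all $v\in\mathcal C_i$. If all equal $1$, record a pass for the pair at $i$.

**Interpretation.** Other faults can obstruct a hit at $i$, but exactly the same faults obstruct a pass. Hits and passes therefore occur in the ratio $(1-y_i):q_i$, whatever executors run elsewhere. The cap keeps the expected cost of a search logarithmic even when $\tau$ is deep.

### 3.4 Regret analysis

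Throughout, Assumption 3.1 holds and

$$
\Phi(w)=(cKw)^{1/3}\,T^{2/3}.
$$

**Theorem 3.2 (Every task graph).** Let $W=W(\mathcal G)$ and $T\ge512(c+c^{-2})Kn^6L^3$. Then

$$
\tfrac1{400}\,\Phi\big(W/\log_2^2n\big)\ \le\ \mathcal R_T^\star(\mathcal G)\ \le\ 184\,L\,\Phi(W).
$$

TRACE attains the upper bound with cumulative labels alone. The lower bound needs only $T\ge cKW$, and it holds with $\mathcal F_t=[K]^n$ and $g_t=0$. Both bounds also hold with $W$ replaced by the cost of the greedy tree.

**Theorem 3.3 (Restricted verification).** Let $T\ge512(c+c^{-2})Kn^2L^3$. The minimax regret lies between $\Phi(n^2)/128$ and $18L\,\Phi(n^2)$ for each of the following classes:

- (a) committed policies, on any series-parallel graph;
- (b) policies that buy only local labels, on any graph.

On a chain, the minimax regret of $r$-batch policies that buy only cumulative labels lies between $\Phi(n^{1+1/r})/200$ and $18L\,\Phi(2r\,n^{1+1/r})$.

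Here *series-parallel* means that the ancestor order is built from single nodes by two operations: disjoint union, and placing one part entirely before another. This covers chains, in-trees and nested fork–join graphs.

**Corollary 3.4 (Bounded fan-in).** Suppose every node has at most $\Delta$ parents, and put $B=1+3\Delta\ln n$. For $T\ge512(c+c^{-2})KnBL^3$,

$$
\tfrac1{400}\,\Phi(n/\log_2n)\ \le\ \mathcal R_T^\star(\mathcal G)\ \le\ 18L\,\Phi(nB).
$$

The proofs are in the Appendix.

**Interpretation.** Up to logarithms, reaching a small average regret $\varepsilon$ takes $cKW/\varepsilon^3$ queries. On a series-parallel graph of bounded fan-in, a committed policy needs about $n$ times as many. This holds for every choice of information-gain bonus or verification weight. It is consistent with JOVE's theorem, which concerns the node average.

## 4 Examples

Table 1 lists the value $w$ for which the minimax regret is $\widetilde\Theta(\Phi(w))$. Appendix A.4 derives the search costs.

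**Table 1.** Search cost and regret coefficient.

| Task graph | $W(\mathcal G)$ | Unrestricted $w$ | Committed $w$ |
|---|---|---|---|
| Chain | $\Theta(n\log n)$ | $n$ | $n^2$ |
| Series-parallel, fan-in $2$ | $\Theta(n\log n)$ | $n$ | $n^2$ |
| $\Delta$ equal chains merged at the output | $\Theta(n\Delta+n\log n)$ | $n\Delta$ | $n^2$ |
| $n-1$ sources merged at the output | $\Theta(n^2)$ | $n^2$ | $n^2$ |
| Overlapping summaries | $\Theta(n\log n)$ | $n$ | not determined |

**Overlapping summaries.** This graph has one source for each nonzero $k$-bit string, $k$ summary nodes, and an output that reads the summaries. Summary $h$ reads the sources whose $h$-th bit is $1$. A single fault is located by $k+1$ labels, but every audit needs $\Omega(n)$ labels in the worst case. The reduction to cascading bandits therefore guarantees only $w=n^2$, while TRACE attains $w=n$.

## 5 Conclusion

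When errors propagate, the cost of learning to execute a task graph is governed by the average cost of finding one fault in it. Achieving this rate can require verdicts to guide later verdicts, which asynchronous verification permits.

Our model is idealized. It has a fixed graph, one parameter per node–executor pair, exact labels and no recovery from upstream errors. We have not optimized the logarithms or the horizon in Theorem 3.2. The rate with shared features, and the committed rate on general DAGs, remain open here.

## A Appendix

### A.1 Analysis of TRACE

Number the nodes in the audit's ordering. Within a query, $y_i$, $p_i=1-y_i$, $\bar y_i$, $N_i$ and $M_i$ refer to the selected pairs, before verification. Write

$$
Q=\prod_iy_i,\quad \bar Q=\prod_i\bar y_i,\quad Q_{-i}=\prod_{j\ne i}y_j,\quad \pi_i=\prod_{j<i}y_j,\quad \sigma_i=\prod_{j>i}\bar y_j .
$$

**Lemma A.1 (Race identity).** In a ready query, a hit at $i$ has probability $\rho\beta_ip_i/D_i$ and a pass at $i$ has probability $\rho\beta_iq_i/D_i$, for one number $\beta_i\ge Q_{-i}$.

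*Proof.* Let $U_i=\bigcup_{v\in\mathcal C_i}A_v$, so that $i\notin U_i$. Let $\beta_i\ge Q_{-i}$ be the probability that $U_i$ contains no fault. The formula for a pass is immediate.

Every proper ancestor $j$ of $i$ lies in $U_i$. To see this, let $v$ be the node queried where the paths to leaves $i$ and $j$ separate. Since $i\in A_v$ would imply $j\in A_v$, we have $j\in A_v$ and $i\notin A_v$. Hence $v\in\mathcal C_i$.

If an uncapped search reaches leaf $i$ and sees $Z_i=0$, then $U_i$ has no fault, and so $Y_i=0$. Conversely, if $U_i$ has no fault and $Y_i=0$, then every answer agrees with the path to $i$, and $Z_i=0$. This event has probability $\beta_ip_i$. Independently, a search with $\Lambda\ge D_i$ is chosen with probability $\rho/D_i$. ∎

**Proposition A.2 (Regret of TRACE).** TRACE satisfies both

$$
\mathcal R_T\le 8cL\rho T+3+9L\sqrt{KnBT/\rho},\tag{1}
$$

$$
\mathcal R_T\le 8cL\rho T+3+127L\sqrt{KW_\tau T/\rho}+48\,n^{3/2}BKL^2/\rho.\tag{2}
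$$

Bound (1) also holds when searches and probes are disabled.

*Proof. Step 1: Label cost.* The action probabilities sum to at most $\rho(2+6L)\le1$, so the policy is well defined. The expected number of labels per query is at most $\rho+\rho(1+\ln n)+6L\rho\le8L\rho$.

*Step 2: Confidence bounds.* Whether node $i$ is directly sampled does not depend on $Y_i$. The successive direct samples of a pair are therefore i.i.d. Bernoulli with mean $y=\cos^2\theta$, where $\theta\in[0,\pi/2]$. By Lemma A.1, given $q$, its successive race outcomes are i.i.d. with hit probability $\xi=p/(p+q)$. Extend both sequences by independent draws if they end.

Jensen's inequality gives

$$
\mathrm{kl}(\cos^2\hat\theta,\cos^2\theta)\ge-2\ln\cos(\hat\theta-\theta)\ge(\hat\theta-\theta)^2 .
$$

By the Chernoff and Hoeffding bounds, outside an event of probability $4nKTe^{-L}\le1/T$, all pairs and sample counts satisfy

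$$
|\hat\theta-\theta|\le\sqrt{L/N},\qquad|\hat\xi-\xi|\le\sqrt{L/(2M)}.
$$

The allocation regret of a query is always at most $2$, so the exceptional event contributes at most $2$. Steps 2–4 work on its complement.

At calibration, $|\sin\hat\theta-\sqrt p|\le n^{-1/2}$. Hence

$$
p\le q\le4p+6/n,\tag{3}
$$

and $\xi\le1/2$. The map $x\mapsto x/(1-x)$ is $4$-Lipschitz on $[0,1/2]$, and $q\xi/(1-\xi)=p$. Thus every calibrated pair satisfies

$$
0\le y^{\mathrm f}-y\le8q\sqrt{L/(M+1)},\tag{4}
$$

including when $M=0$. Also $y^{\mathrm c}\ge y$. We may therefore write $\bar y_i=\cos^2(\theta_i-\delta_i)$ with $0\le\delta_i\le\theta_i$ and $\delta_i^2\le8L/(N_i+1)$. By optimism, the allocation regret of the query is at most $\bar Q-Q$.

*Step 3: A coarse bound.* Put $V=8L\sum_i\pi_i/(N_i+1)$. Taylor's theorem gives

$$
\bar y_i-y_i\le2\delta_i\sqrt{\bar y_i(1-\bar y_i)}+\delta_i^2 .
$$

We have $\pi_i\bar y_i\sigma_i\le\bar Q$ and $\sum_i(1-\bar y_i)\sigma_i\le1$. Telescoping and Cauchy–Schwarz yield

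$$
\bar Q-Q=\sum_i\pi_i(\bar y_i-y_i)\sigma_i\le2\sqrt{\bar QV}+V.\tag{5}
$$

Since $\bar Q\le1$, it follows that $\bar Q-Q\le3\sqrt V$. Since $2\sqrt{\bar QV}\le\bar Q/2+2V$, it also follows that $\bar Q\le2Q+6V$.

*Step 4: A fine bound.* If $Q<1/T$, then $\bar Q-Q\le1/T+6V$. If $Q\le nV$, then $\bar Q\le5nV$, and (5) gives $\bar Q-Q\le6\sqrt n\,V$.

Suppose now that $Q\ge1/T$ and $Q>nV$. As $\pi_i\ge Q$, we get $N_i+1>8nL$ for all $i$, so every selected pair is calibrated. Moreover $\sum_ip_i\le\ln(1/Q)\le L$. By (3), $\sum_iq_i\le6L$, and the query is ready.

Here $\bar Q\le5Q$, so $\pi_i\sigma_i\le\bar Q/\bar y_i\le5Q_{-i}$. The sum $\sum_iQ_{-i}p_i$ is the probability of exactly one fault, so (3) gives $\sum_iQ_{-i}q_i\le10$. Define $X=\sum_iQ_{-i}q_i/(M_i+1)$ for ready queries and $X=0$ otherwise. By (4), the identity in (5), and Cauchy–Schwarz, $\bar Q-Q\le40\sqrt{10LX}$. In all three cases,

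$$
\bar Q-Q\le1/T+6\sqrt n\,V+127\sqrt{LX}.\tag{6}
$$

*Step 5: Summation.* Given the past, $N_i$ increases with probability $\rho\pi_i/B$. In a ready query, $M_i$ increases with probability at least $\rho Q_{-i}q_i/D_i$. For any one counter, the sum of $1/(\text{count}+1)$ over its increments is at most $1+\ln T\le L$. Summing over pairs gives the unconditional bounds

$$
\mathbb E\sum_tV_t\le8nBKL^2/\rho,\qquad\mathbb E\sum_tX_t\le KW_\tau L/\rho.
$$

Sum $3\sqrt{V_t}$ and apply Cauchy–Schwarz to obtain (1). Sum (6) in the same way to obtain (2). ∎

**Proof of the upper bounds.** For $\rho=(Kw/(c^2T))^{1/3}$ we have

$$
c\rho T=\sqrt{KwT/\rho}=\Phi(w).
$$

In each use below, the horizon condition gives $\rho\le1/(8L)$ and $\Phi(w)\ge1$.

For Theorem 3.2, use (2) with $B=n$ and $w=W_\tau$, where $\tau$ is optimal or greedy. The last term is at most $48L\Phi(w)$ when $T\ge cKn^{15/2}L^3/w^2$. This holds because $w\ge n$. The total is at most $(8+1+127+48)L\Phi(w)$.

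With $w=nB$ and audits only, (1) gives $18L\Phi(nB)$. The committed $n$-audits prove the upper bounds in Theorem 3.3(a) and (b).

On a chain, each batch can cut the current interval into at most $\lceil n^{1/r}\rceil$ nearly equal parts and label their right endpoints. After $r$ batches the first fault is known. Omitting repeated labels, this is an audit with $B\le\min\{n,2rn^{1/r}\}$. The audit for Corollary 3.4 is given in Appendix A.4. ∎

### A.2 Lower bound for every graph

A *plan* is a deterministic, possibly adaptive, rule for buying labels in one query. We assume that it buys at least one label and repeats none, so its label count satisfies $1\le m\le2n$. For independent faults with probabilities $x_i$, let

$$
\psi_i=\Pr_x(Y_i=0\mid\text{the labels bought}).
$$

By Jensen's inequality, conditioning on more information can only increase $\mathbb E\psi_i^2$.

**Lemma A.3 (Information per label).** Let $p_i\ge0$ and $\sum_ip_i=1/4$. Suppose that every plan in some class, and every $x$ with $p_i/2\le x_i\le p_i$, satisfy

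$$
\sum_ip_i\,\mathbb E_x\psi_i^2\le\mathbb E_x[m]/\kappa.\tag{7}
$$

If $T\ge8cK\kappa$, every policy that buys labels through such plans has worst-case regret at least $\Phi(\kappa)/128$.

*Proof. Step 1: The prior.* Take $\mathcal F_t=[K]^n$, $g_t=0$ and $\eta=(cK\kappa/T)^{1/3}\le1/2$. Independently for each node, let $s_i=0$ with probability $1/2$, and otherwise let $s_i$ be uniform on $[K]$. Executor $a$ at node $i$ fails with probability $p_i(1-\eta\mathbf 1\{a=s_i\})$. Since we average over this prior, we may assume that the policy is deterministic.

Call node $i$ *misassigned* if $s_i\ne0$ and $a_t^i\ne s_i$. Every allocation has accuracy at least $3/4$. Correcting a misassigned node multiplies accuracy by at least $1+\eta p_i$. So the allocation regret of a query is at least $\frac34\eta\sum_{i\text{ misassigned}}p_i$.

*Step 2: One node.* Fix $i$ with $p_i>0$, and fix $s_j$ for $j\ne i$. Let $P_a$ be the law of the whole history when $s_i=a$. Let $\Psi_i$ be the sum of $\psi_i^2$ over the queries with $m_t\ge1$, where $\psi_i$ is computed under the true instance.

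In a query with $a_t^i=a$, the likelihood ratio of the labels under $P_a$ against $P_0$ is

$$
\psi_i(1-\eta)+(1-\psi_i)\Big(1+\frac{\eta p_i}{1-p_i}\Big)=1+z,\qquad z=-\eta\,\frac{\psi_i-p_i}{1-p_i},
$$

with $\psi_i$ computed under $P_0$. In other queries the ratio is $1$. Under $P_0$ and given the past, $z$ has mean zero, $z\ge-1/2$, and $\mathbb Ez^2\le2\eta^2\mathbb E\psi_i^2$. The inequality $-\ln(1+z)\le-z+z^2$ and the chain rule give

$$
\sum_{a=1}^K\mathrm{KL}(P_0\|P_a)\le2\eta^2\,\mathbb E_0\Psi_i .
$$

Let $f_a$ be the fraction of queries that use $a$ at $i$. By Pinsker's inequality,

$$
\frac1K\sum_{a=1}^K\mathbb E_af_a\le\frac12+\eta\sqrt{\mathbb E_0\Psi_i/K}.
$$

Now average over the prior, using $\mathbb E[\Psi_i\mid s_i=0]\le2\mathbb E\Psi_i$. Node $i$ is misassigned in an expected fraction of queries at least $\frac12\big(\frac12-\eta\sqrt{2\mathbb E\Psi_i/K}\big)$.

*Step 3: All nodes.* Let $\bar m=\mathbb E\sum_tm_t$. By (7), $\sum_ip_i\mathbb E\Psi_i\le\bar m/\kappa$. By Cauchy–Schwarz, the average regret is at least

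$$
c\bar m+\frac38\,\eta T\Big[\frac18-\eta\sqrt{\frac{\bar m}{2K\kappa}}\Big]_+ .
$$

If $\bar m\le K\kappa/(128\eta^2)$, the second term is at least $3\eta T/128$. Otherwise the first is at least $\eta T/128$. Finally, $\eta T=\Phi(\kappa)$. ∎

For a set $S$ of at least two nodes, let

$$
b(S)=\max_v\min\{|S\cap A_v|,\,|S\setminus A_v|\}\ge1.
$$

Let $\Gamma$ be the maximum of $\sum_j|S_j|^2/b(S_j)$ over families of disjoint such sets. Put $\ell=\log_2n$.

**Lemma A.4 (Disjoint sets that are hard to split).** The greedy tree $\tau$ has $W_\tau\le5\ell\,\Gamma$.

*Proof.* We have $W_\tau=n+\sum_S|S|$, where the sum is over internal vertices. Group these vertices into at most $\ell$ levels according to $\lfloor\log_2|S|\rfloor$. Only the larger child of a vertex can share its level. Each level is therefore a union of paths whose top sets are disjoint.

Consider one such path $S^1\supset\dots\supset S^h$, and let $S^*$ minimize $b$ on it. The smaller children of its vertices are disjoint subsets of $S^1$, and each has size at least $b(S^*)$. Thus $h\le|S^1|/b(S^*)$. The path contributes at most

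$$
|S^1|^2/b(S^*)\le4|S^*|^2/b(S^*).
$$

So each level contributes at most $4\Gamma$. The family $\{[n]\}$ shows that $n\le\Gamma$. ∎

**Lemma A.5 (Arbitrary plans).** Some $p$ satisfies (7) for all plans with $\kappa=\Gamma/(6\ell)$.

*Proof.* Let $(S_j)$ attain $\Gamma$, and write $b_j=b(S_j)$. Set $p_i=|S_j|/(4b_j\Gamma)$ for $i\in S_j$, and $p_i=0$ elsewhere. These values sum to $1/4$.

*Step 1: A better-informed observer.* First reveal the number $k_j$ of faults in each $S_j$. When the plan buys $Y_v$, reveal it. When the plan buys $Z_v$, then for every $j$ reveal the unrevealed indicators in the smaller of $S_j\cap A_v$ and $S_j\setminus A_v$, one at a time in a fixed order.

Together with the counts, this determines $Z_v$. So it suffices to prove (7) for this observer's posteriors $\tilde\psi_i$. At most $b_jm$ nodes of $S_j$ are revealed.

*Step 2: Unrevealed nodes.* Each choice of what to reveal depends only on what has already been seen. At any moment, the unrevealed part $U$ of $S_j$ therefore has its product law, conditioned on containing a known number of faults. That number is at most $k_j$.

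The odds $x_i/(1-x_i)$ within $S_j$ differ by a factor of at most $3$. Swapping the states of two nodes of $U$ shows that their conditional fault probabilities also differ by a factor of at most $3$. While $|U|\ge|S_j|/2$, each of these probabilities is thus at most $6k_j/|S_j|$.

Let $F_j$ count the faults revealed in $S_j$ while this size condition holds. Summing over the reveals gives

$$
\mathbb EF_j\le6b_j\,\mathbb E[k_jm]/|S_j|.
$$

*Step 3: The final posteriors.* We always have $\sum_{i\in S_j}\tilde\psi_i=k_j$. If at least half of $S_j$ is unrevealed at the end, then

$$
\sum_{i\in S_j}\tilde\psi_i^2\le F_j+6k_j^2/|S_j|.
$$

Otherwise $b_jm>|S_j|/2$, and the sum is at most $k_j\le2b_jk_jm/|S_j|$. Writing $k=\sum_jk_j$, we obtain

$$
\sum_ip_i\,\mathbb E\tilde\psi_i^2\le\frac{\mathbb E[8km+6k^2]}{4\Gamma}.
$$

Since $\sum_ix_i\le1/4$, we have $\mathbb Ek^2\le5/16$ and $\Pr(k=h)\le4^{-h}/h!$. As $m\le2n$,

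$$
\mathbb E[km]\le\ell\,\mathbb Em+2n\sum_{h>\ell}4^{-h}\le\ell\,\mathbb Em+\frac43 .
$$

The numerator is therefore at most $8\ell\,\mathbb Em+13\le24\ell\,\mathbb Em$. ∎

**Proof of the lower bound in Theorem 3.2.** Let $W$ be either $W(\mathcal G)$ or the greedy cost. By Lemmas A.4 and A.5, (7) holds with $\kappa=W/(30\ell^2)$. Lemma A.3 applies when $T\ge cKW$, and $128\cdot30^{1/3}<400$. ∎

### A.3 Lower bounds for restricted verification

We verify (7) with $p_i=p=1/(4n)$ for all $i$. Lemma A.3 then gives the lower bounds in Theorem 3.3.

For a nonempty set $C$, let $P_C$ be the probability that $C$ contains a fault. Then $P_C\ge\frac34\sum_{i\in C}x_i$, so

$$
\sum_{i\in C}x_i^2/P_C\le4p/3.\tag{8}
$$

**Committed plans on series-parallel graphs.** Let $H$ be the set of nodes whose cumulative labels are bought. The *signature* of $i$ is $\{v\in H:i\in A_v\}$. For $H\ne\emptyset$, let $\mathcal S$ consist of $H$ and all nonempty signatures. We claim that $|\mathcal S|\le2|H|-1$.

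This is clear for a single node. Suppose the order is composed of two parts, with corresponding sets $H_1,H_2$ and families $\mathcal S_1,\mathcal S_2$. If one of $H_1,H_2$ is empty, $\mathcal S$ is the other part's family. Otherwise:

- a disjoint union has $\mathcal S\subseteq\mathcal S_1\cup\mathcal S_2\cup\{H\}$;
- placing part 1 before part 2 gives $\mathcal S\subseteq\{R\cup H_2:R\in\mathcal S_1\}\cup\mathcal S_2$.

The claim follows by induction.

Partition the nodes by signature, and make each locally labelled node a cell of its own. There are at most $2m$ cells. Reveal which cells contain a fault. This determines all the labels, and a node $i$ in cell $C$ then has $\mathbb E\tilde\psi_i^2=x_i^2/P_C$. By (8), the left side of (7) is at most $8mp^2/3\le m/n^2$. So $\kappa=n^2$ is valid.

**Local labels.** Each purchase finds a fault with conditional probability at most $p$. An unlabelled node keeps $\psi_i=x_i$. Hence

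$$
\sum_i\mathbb E\psi_i^2\le p\,\mathbb Em+np^2\le\tfrac54\,p\,\mathbb Em,
$$

and again $\kappa=n^2$ is valid.

**Batches on a chain.** Cumulative labels are threshold queries about the position $f\in[n]\cup\{\infty\}$ of the first fault. The $\nu$ possible transcripts thus partition the values of $f$ into intervals.

Suppose $f$ lies in such an interval $I$. If $\infty\notin I$, then $\psi_i=x_i/P_I$ on $I$ and $\psi_i\le p$ elsewhere. This transcript has probability at most $P_I$. If $\infty\in I$, then $\psi_i\le p$ for all $i$. By (8),

$$
\sum_i\mathbb E\psi_i^2\le np^2+4p\nu/3\le2p\nu.
$$

To bound $\nu$, put $s=\lfloor n^{1/r}\rfloor\ge n^{1/r}/2$. A batch of $h$ labels has at most $h+1$ outcomes, and the first batch has size at most $\mathbb Em$. So at most $2s^{r-1}\mathbb Em$ transcripts have $m<s$.

Every transcript has probability at least $\frac34\cdot\frac p2\ge\frac1{11n}$. By Markov's inequality, at most $11n\,\mathbb Em/s$ transcripts have $m\ge s$. Altogether $\nu\le24n^{1-1/r}\mathbb Em$, so (7) holds with $\kappa=n^{1+1/r}/3$. Finally, $128\cdot3^{1/3}<200$. ∎

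### A.4 Graph families

**Bounded fan-in.** We use bisection, as analyzed for one fault by Courtiel et al. (2023), and check that it is an audit. Buy $Z_o$, and stop if it equals $1$. Otherwise maintain a fault-free, ancestor-closed set $C$, and a set $S=A_u\setminus C$ that contains a fault. Initially $C=\emptyset$ and $u=o$.

While $|S|\ge2$, take a node of $S$ that is minimal among those with more than $|S|/2$ ancestors in $S$. One of its parents $v$ satisfies

$$
\frac{|S|}{3\Delta}\le\frac{\lfloor|S|/2\rfloor}{\Delta}\le|A_v\cap S|\le\frac{|S|}2 .
$$

Buy $Z_v$. If it is $0$, set $u=v$. Otherwise add $A_v$ to $C$. Each step multiplies $|S|$ by at most $1-1/(3\Delta)$, so there are at most $3\Delta\ln n$ steps.

These steps define a search tree. Order its leaves with answer $0$ first. Then $C$ is always the set of nodes that precede $S$, so the procedure returns the first fault in this ordering. It is a $B$-audit with $B=1+3\Delta\ln n$, and it shows that $W\le nB$. Together with Appendix A.1, the bound $W\ge n\log_2n$ and the lower bound of Theorem 3.2, this proves Corollary 3.4.

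**Merged chains.** Label the ends of the chains in turn and then bisect. This gives $W=O(n\Delta+n\log n)$.

Conversely, follow the all-ones path of any search tree. Each node queried there lies in one chain, and every chain must be queried in order to separate it from $o$. The nodes of the $h$-th chain to be queried have depth at least $h$. Hence $W\ge(n-1)\Delta/2$, and $W\ge n\log_2n$ holds for every graph.

**Overlapping summaries.** Here $n=2^k+k$. With one fault, the summary labels identify it, except that summary $h$ and the $h$-th unit string give the same answers. One more label separates these two, so $W\le n(k+2)$.

Now fix an audit, and let the faults be the last $2^{k-1}$ sources in its ordering. Only $2^{k-1}-1$ sources have a $0$ in any given bit, so every summary has a faulty parent. Making an earlier source faulty changes the first fault, but it changes no label other than that source's own. The audit must therefore label all $2^{k-1}-1$ earlier sources, and $B=\Omega(n)$. ∎
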